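\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ev}{2\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Minimax testing and norm estimation in the sparse vector model\\
over arbitrary symmetric classes of correlation matrices}
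\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $\theta\in\R^d$ is observed in Gaussian noise whose correlation matrix is only known to lie in a convex set $\M$, invariant under permutations and sign changes of the coordinates. For every such set, we determine which signals can be detected and how well the $\ell_2$-norm of an $s$-sparse signal can be estimated. Let $\rho_k$ be the largest entrywise $\ell_k$-norm of a matrix in $\M$. The squared minimax rate of testing is the minimum of $k s^{1-2/k}\rho_k$ over the even integers $k$, while the rate of estimation depends only on the Frobenius radius $\rho_2$. The bounds always match up to logarithmic factors, and they match up to constants when a fixed power of the correlations is summable. In particular, we find the minimax rates under unknown long-range dependence, where testing can be polynomially easier than estimating the norm.
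\end{abstract}

\noindent\textbf{MSC:} Primary 62C20; secondary 62G10, 62G05.\\
\textbf{Keywords:} Correlated noise, Hermite polynomials, long-range dependence, minimax testing, permutation mixtures, sparsity.

\section{Introduction}\label{sec:intro}

We study the model
\begin{equation}\label{eq:model}
Y=\theta+\sigma\eps,\qquad \eps\sim\cN(0,\Sigma),
\end{equation}
where $\theta\in\R^d$, $d\ge2$, the noise level $\sigma>0$ is known, and $\Sigma$ is an unknown correlation matrix. One observation does not allow us to learn $\Sigma$, so inference has to rely on prior information of the form $\Sigma\in\M$. We ask how the set $\M$ determines the difficulty of testing $\theta=0$ and of estimating $\|\theta\|_2$. Our main example of a parameter set is $B_0(s,d)$, the set of vectors with at most $s$ non-zero components.

The known answers involve the functions
\[
\phi(s,t)=\begin{cases}s\log(1+t/s^2),& s\le\sqrt t,\\ \sqrt t,& s>\sqrt t,\end{cases}
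\qquad
\phi^*(s,t)=\begin{cases}s\log(1+t/s^2),& s\le\sqrt t,\\[2pt] \dfrac{s}{1\vee\log(s/\sqrt t)},& s>\sqrt t.\end{cases}
\]
For independent noise, Collier, Comminges and Tsybakov \cite{CCT}, following Baraud \cite{Baraud}, showed that the squared minimax rate of testing and the minimax quadratic risk for $\|\theta\|_2$ on $B_0(s,d)$ are both of order $\sigma^2\phi(s,d)$. When $\sigma$ is unknown, the rate of estimation becomes $\sigma^2\phi^*(s,d)$ \cite{CCNT}, and the rate of testing is given in \cite{CV}. Testing with a known matrix $\Sigma$ has been studied for diagonal matrices \cite{CMS}, for equicorrelation matrices \cite{KG}, for Toeplitz matrices \cite{HJ10}, and without sparsity \cite{LGS}. Hall and Jin \cite{HJ08} analyzed higher criticism under a model of strong dependence.

The work closest to ours is by Wang, Yang and Tsybakov \cite{WYT}. They treated the class $\M=\{\Sigma:\|\Sigma\|_F\le\rho\}$ and proved that both problems have the rate $\sigma^2\phi(s,\rho^2)$, so that the squared Frobenius norm takes the place of the dimension. Their lower bound uses blocks of identical noise variables, which reduce the problem to an independent one. Many natural classes contain no such matrices. Examples are the classes defined by a bound on the largest correlation or on the decay of the correlations. For these classes \cite{WYT} still gives an upper bound, and the question is whether the Frobenius norm remains the relevant quantity.

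We answer this question for all convex classes $\M$ that do not depend on the labels and signs of the coordinates. Put $\ev=\{2,4,6,\dots\}$ and
\begin{equation}\label{eq:rho}
\rho_k=\sup_{\Sigma\in\M}\Big(\sum_{i,j=1}^d|\Sigma_{ij}|^k\Big)^{1/k},
\qquad
\kappa=\min\big\{k\in\ev:\ \rho_k^k\le 2^kd\big\}.
\end{equation}
Up to fixed powers of $\kappa$, the results are the following.
\begin{itemize}
\item A signal $\theta$ with at most $d/2$ non-zero components, given up to permutations and signs, can be detected if and only if $\|\theta\|_k^2\gtrsim\sigma^2k\rho_k$ for some even $k$. One test detects all these signals.
\item The squared minimax rate of testing on $B_0(s,d)$ is $\sigma^2\min_{k\in\ev}k\,s^{1-2/k}\rho_k$.
\item The minimax quadratic risk for $\|\theta\|_2$ on $B_0(s,d)$ is $\sigma^2\min\{\rho_2,\phi^*(s,d)\}$.
\end{itemize}
We always have $\kappa\le2+\log_2d$. Moreover, $\kappa$ is bounded if $\sum_{i,j}|\Sigma_{ij}|^q=O(d)$ on $\M$ for some fixed $q$, however large, and then the rates are sharp up to constants. This covers correlations with arbitrarily slow polynomial decay.

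Thus the Frobenius norm governs estimation in every such class, but testing depends on the whole sequence $\rho_2,\rho_4,\rho_6,\dots$ For example, let $|\Sigma_{ij}|\le|i-j|^{-1/3}$, $s=d^{2/3}$ and $\sigma=1$. The Frobenius bound is of order $d^{2/3}$ and the minimax risk of estimation is of order $d^{2/3}/\log d$, whereas the squared minimax rate of testing is $d^{7/12}$. For some classes the exponent of the rate of testing has infinitely many phase transitions.

Our test uses the sums $\sum_iH_k(Y_i/\sigma)$, where $H_k$ are the Hermite polynomials. These are the classical unbiased estimators of power sums \cite{LNS,CL}. It is also well known that their null variances involve $\sum_{i,j}\Sigma_{ij}^k$. This fact is basic in limit theory for Gaussian sequences \cite{BM} and in large-scale inference with correlated scores \cite{Efron,SS}. A recent study of a different problem under unknown correlation, the estimation of a prior distribution, is \cite{HZ}.

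The main difficulty is the lower bound. We have to show that no procedure can do better by exploiting the dependence, although we know nothing about the matrices in $\M$ except their entrywise norms. We do this by attenuating the correlated part of each noise variable by a random factor. The law of this factor acts linearly on the Hermite coefficients of the data, and it can be perturbed so as to move one low-order coefficient while keeping the others fixed. An inequality of Han and Niles-Weed \cite{HNW} for permutation mixtures then shows that these coefficients carry essentially all the information.

Section~\ref{sec:signal} gives the criterion for detecting a given signal. Section~\ref{sec:tests} derives the rates of testing against sparse alternatives and contains the examples. Section~\ref{sec:estimation} treats the estimation of $\|\theta\|_2$. All proofs are in Section~\ref{sec:proofs}.

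\medskip\noindent\textbf{Notation.}
We write $[d]=\{1,\dots,d\}$, and $x\wedge y$, $x\vee y$ for the minimum and the maximum. The number of non-zero components of $\theta$ is $\|\theta\|_0$, and $\theta_{\cJ}$, $\Sigma_{\cJ,\cJ}$ are restrictions to $\cJ\subseteq[d]$. The law of $Y$ in \eqref{eq:model} is $\Prob_{\theta,\Sigma}$, with expectation $\E_{\theta,\Sigma}$. The standard normal density is $\varphi$, and $V(P,Q)=\sup_A|P(A)-Q(A)|$. The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_{k\ge0}H_k(x)t^k/k!$. The letter $\Pi$ always denotes a signed permutation matrix. Constants $c,C>0$, and those implied by $\lesssim,\gtrsim,\asymp$, are absolute unless stated otherwise.

\section{Detecting a given signal}\label{sec:signal}

Throughout, $\M$ is a non-empty set of $d\times d$ correlation matrices. The upper bounds hold for every such set. The lower bounds use the following condition.

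\begin{assumption}\label{as:sym}
The set $\M$ is convex, and $\Pi\Sigma\Pi^\top\in\M$ for all $\Sigma\in\M$ and all signed permutation matrices $\Pi$.
\end{assumption}

Assumption~\ref{as:sym} holds when $\M$ is defined by a bound on $\Sigma-I$ in any norm that is invariant under these conjugations. This includes the Frobenius, operator, Schatten and entrywise $\ell_q$-norms, the largest correlation and the largest absolute row sum. Any number of such bounds may be imposed together. The smallest admissible class containing a given matrix $\Sigma$ is
\begin{equation}\label{eq:hull}
\M(\Sigma)=\operatorname{conv}\{\Pi\Sigma\Pi^\top:\ \Pi\text{ a signed permutation matrix}\}.
\end{equation}
For this class, $\rho_k$ is the entrywise $\ell_k$-norm of $\Sigma$ itself.

The sequence $\rho_k^k$ is non-increasing, so that
\begin{equation}\label{eq:basic}
d\le\rho_k^k\le d^2\quad\text{for all }k,\qquad \rho_k^k\le2^kd\quad\text{for all }k\ge\kappa .
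\end{equation}
If $\rho_q^q\le Bd$, then $\kappa\le2+(q\vee\log_2B)$. We measure the strength of a signal by the norm
\[
\Lambda(\theta)=\max_{k\in\ev}\frac{\|\theta\|_k}{\sigma\sqrt{k\rho_k}} .
\]
Given $\eta\in(0,1)$, put $\gamma=2/\sqrt\eta$ and define the test
\[
\Psi^*=\one\big\{T_k>(\gamma k\rho_k)^{k/2}\text{ for some }k\in\ev\big\},
\qquad T_k=\sum_{i=1}^dH_k(Y_i/\sigma).
\]

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that for all $\Sigma\in\M$ and all $\theta\in\R^d$ with $\Lambda(\theta)\ge C_\eta\sqrt\kappa$,
\[
\Prob_{0,\Sigma}(\Psi^*=1)\le\eta/2,\qquad \Prob_{\theta,\Sigma}(\Psi^*=0)\le\eta/2 .
\]
\end{theorem}

The next theorem is our main result. It gives the converse, even for tests that know the absolute values of the components of $\theta$ up to their order.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there is a constant $c_\eta>0$, depending only on $\eta$, with the following property. Let $\M$ satisfy Assumption~\ref{as:sym}, and let $\|\theta\|_0\le d/2$ and $\Lambda(\theta)\le c_\eta/\kappa$. Then
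\[
\inf_\Psi\Big\{\sup_{\Sigma\in\M}\Prob_{0,\Sigma}(\Psi=1)+\max_\Pi\sup_{\Sigma\in\M}\Prob_{\Pi\theta,\Sigma}(\Psi=0)\Big\}>\eta ,
\]
where the infimum is over all tests.
\end{theorem}

Together, the theorems settle the testing problem, up to powers of $\kappa$, for every alternative $\Theta\subseteq B_0(\lfloor d/2\rfloor,d)$ that is invariant under signed permutations. The deciding quantity is $\inf_{\theta\in\Theta}\Lambda(\theta)$. Two classes with the same numbers $\rho_k$ are therefore equally difficult in this sense, whatever the spectra or the patterns of their matrices.

\begin{remark}
Only $O(\log d)$ statistics are needed. Let $k_0$ be the least even integer not below $\log_2d$. Then $\kappa\le k_0$ and $\rho_{k_0}\le4$, so restricting the maximum in $\Lambda$ to $k\le k_0$ changes it by a factor of at most 2. The proof of Theorem~\ref{thm:upper} then applies to the test restricted to $k\le k_0$.
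\end{remark}

\section{Optimal testing against sparse alternatives}\label{sec:tests}

For $s\in[d]$ and $r>0$, define the minimax risk and the minimax rate of testing by
\begin{gather*}
\mathcal R^*(s,\M,r)=\inf_\Psi\Big\{\sup_{\Sigma\in\M}\Prob_{0,\Sigma}(\Psi=1)+\sup_{\Sigma\in\M}\ \sup_{\theta\in B_0(s,d):\,\|\theta\|_2\ge r}\Prob_{\theta,\Sigma}(\Psi=0)\Big\},\\
r^*_\eta(s,\M)=\inf\{r>0:\ \mathcal R^*(s,\M,r)\le\eta\}.
\end{gather*}
Set
\[
\psi(s,\M)=\min_{k\in\ev}\ k\,s^{1-2/k}\rho_k .
\]

\begin{corollary}\label{cor:sparse}
Let $\M$ satisfy Assumption~\ref{as:sym}. For all $s\in[d]$ and $\eta\in(0,1)$,
\[
c_\eta\,\kappa^{-1}\sigma\sqrt{\psi(s,\M)}\ \le\ r^*_\eta(s,\M)\ \le\ C_\eta\,\kappa^{1/2}\sigma\sqrt{\psi(s,\M)},
\]
where $c_\eta,C_\eta>0$ depend only on $\eta$. The upper bound holds without Assumption~\ref{as:sym}. It is attained by $\Psi^*$, which does not depend on $s$.
\end{corollary}

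If $\M=\{I\}$, then $\rho_k=d^{1/k}$, $\kappa=2$ and $\psi(s,\M)\asymp\phi(s,d)$, which is the rate of \cite{CCT}. New rates appear when the correlations are small but numerous. For $0<\alpha<1/2$, consider the classes of correlation matrices
\[
\mathcal C_\alpha=\{\Sigma:\ |\Sigma_{ij}|\le d^{-\alpha}\text{ for }i\ne j\}
\ \subseteq\
\mathcal L_\alpha=\{\Sigma:\ |\Sigma_{ij}|\le|i-j|^{-\alpha}\text{ for }i\ne j\}.
\]
The second one describes unknown long-range dependence, without stationarity.

\begin{corollary}\label{cor:lrd}
Let $0<\alpha<1/2$ with $1/\alpha\notin\ev$, and let $q$ be the largest even integer below $1/\alpha$. For $\M=\mathcal C_\alpha$ and for $\M=\mathcal L_\alpha$,
\[
\frac{r^*_\eta(s,\M)^2}{\sigma^2}\asymp
\begin{cases}
s\log(1+d/s^2),& s\le\sqrt d,\\[3pt]
s\,\min\big\{(d/s^2)^{1/(q+2)},\ (d/s)^{2/q}\,d^{-\alpha}\big\},& s>\sqrt d,
\end{cases}
\]
with constants depending only on $\alpha$ and $\eta$.
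\end{corollary}

The form of the rate changes each time $1/\alpha$ crosses an even integer. For $1/4<\alpha<1/2$ and $s>\sqrt d$, it equals $\min\{s^{1/2}d^{1/4},d^{1-\alpha}\}$. The first term is the rate found in \cite{CV} for independent noise of unknown level, and the second is the Frobenius radius.

\begin{remark}
A single class can use infinitely many orders $k$. Let $d=2^n$, fix $a\in(0,1)$, and let $\Sigma$ be the $n$-th Kronecker power of $\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)$. For the class \eqref{eq:hull} we have $\rho_k^k=d(1+a^k)^n$, and hence $\kappa=O(\log\log d)$. If $s=\lceil d^\beta\rceil$ with fixed $\beta\in(1/2,1]$, then, up to powers of $\log\log d$, the squared rate is $\sigma^2d^{\,e(\beta)}$, where
\[
e(\beta)=\beta+\min_{k\in\ev}\frac{\log_2(1+a^k)-(2\beta-1)}{k}.
\]
The minimum is negative, so any minimizer satisfies $\log_2(1+a^k)<2\beta-1$ and tends to infinity as $\beta\downarrow1/2$. Hence $e(\cdot)$ has infinitely many linear pieces.
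\end{remark}

\begin{remark}\label{rem:frob}
We do not know whether the powers of $\kappa$ can be removed for all classes. They are not needed on the Frobenius ball of radius $\rho$, although $\kappa$ may then be of order $\log d$. There $\Psi^*$ attains the rate $\sigma^2\phi(s,\rho^2)$ of \cite{WYT} up to a constant, for all $s$ at once (Section~\ref{sec:proof-tests}), and the matching lower bound is the one in \cite{WYT}.
\end{remark}

\section{Estimating the $\ell_2$-norm}\label{sec:estimation}

We take $\hat N=|\hat Q|^{1/2}$, where $\hat Q$ estimates $\|\theta\|_2^2$. If $\rho_2\le\phi^*(s,d)$, let $\hat Q=\|Y\|_2^2-\sigma^2d$. Otherwise we subtract a bounded correction that removes the low-order Hermite components of the noise. Set
\[
(n,h^2)=\begin{cases}
\big(\kappa/2+\lceil\log(d/s^2)\rceil,\ 4n\big),& s\le\sqrt d,\\[3pt]
\big(\kappa/2,\ \kappa^3/(2\log(es^2/d))\big),& s>\sqrt d,
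\end{cases}
\qquad
c_j=\frac{4(-1)^{j-1}}{j^2}\,\frac{\binom{2n}{n+j}}{\binom{2n}{n}},
\]
and define
\[
F(y)=h^2\sum_{j=1}^nc_j\Big(1-e^{j^2/(2h^2)}\cos\frac{jy}{h}\Big),
\qquad
\hat Q=\sum_{i=1}^d\big(Y_i^2-\sigma^2-\sigma^2F(Y_i/\sigma)\big).
\]
Cosine statistics have been used in related problems in \cite{Jin,CV,CCNT,WYT}. The weights $c_j$ are those of the central difference formula for a second derivative.

\begin{theorem}\label{thm:est}
For every $\M$ and every $s\in[d]$,
\begin{equation}\label{eq:est-up}
\sup_{\theta\in B_0(s,d)}\sup_{\Sigma\in\M}\E_{\theta,\Sigma}\big(\hat N-\|\theta\|_2\big)^2\le C\kappa^3\sigma^2\big(\rho_2\wedge\phi^*(s,d)\big).
\end{equation}
If $\M$ satisfies Assumption~\ref{as:sym}, then, with the infimum over all estimators,
\begin{equation}\label{eq:est-low}
\inf_{\tilde N}\sup_{\theta\in B_0(s,d)}\sup_{\Sigma\in\M}\E_{\theta,\Sigma}\big(\tilde N-\|\theta\|_2\big)^2\ge c\kappa^{-2}\sigma^2\big(\rho_2\wedge\phi^*(s,d)\big).
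\end{equation}
\end{theorem}

When $\kappa$ is bounded, unknown correlation therefore costs as much as an unknown noise level does in the independent model, unless the Frobenius radius gives a smaller risk. For $\mathcal C_\alpha$ and $\mathcal L_\alpha$ the minimax risk is of order $\sigma^2(d^{1-\alpha}\wedge\phi^*(s,d))$. This can exceed the rate in Corollary~\ref{cor:lrd} by a power of $d$. The reason is that the higher even power sums of a non-zero signal cannot vanish, but they can coincide for two signals with different norms.

\section{Proofs}\label{sec:proofs}

By rescaling, we assume that $\sigma=1$.

\subsection{Hermite sums of correlated Gaussian variables}

We use the following standard facts; see \cite{Janson}. If $\zeta,\zeta'$ are jointly Gaussian and standard, with correlation $r$, then
\begin{equation}\label{eq:hermite}
\E H_j(\zeta)H_l(\zeta')=j!\,r^j\,\one\{j=l\},\qquad H_k(x+z)=\sum_{j=0}^k\binom kjx^{k-j}H_j(z).
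\end{equation}
The densities of $\cN(x,1)$ and of $\cN(ax,1-a^2)$, $|a|<1$, divided by $\varphi$, have the $L^2(\varphi)$ expansions
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}\frac{x^j}{j!}H_j\qquad\text{and}\qquad\sum_{j\ge0}\frac{a^jH_j(x)}{j!}H_j,
\end{equation}
respectively. A polynomial $U$ of degree $k$ in jointly Gaussian variables satisfies $\E U^4\le9^k(\E U^2)^2$ by hypercontractivity. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:PZ}
\Prob\big(U^2\ge\E U^2/4\big)\ge9^{-k}/2 .
\end{equation}
Finally, for even $k$ we have $H_k(y)=\prod_{j=1}^{k/2}(y^2-x_j^2)$ with real $|x_j|\le2\sqrt k$. Hence
\begin{equation}\label{eq:zeros}
H_k(y)\ge-(2\sqrt k)^k\quad\text{for all }y,\qquad H_k(y)\ge(y/2)^k\quad\text{for }|y|\ge4\sqrt k .
\end{equation}

\begin{lemma}\label{lem:moments}
For all $k\in\ev$, $\cJ\subseteq[d]$ and $\Sigma\in\M$,
\[
\E_{\theta,\Sigma}\sum_{i\in\cJ}H_k(Y_i)=\|\theta_\cJ\|_k^k,\qquad
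\E_{\theta,\Sigma}\Big(\sum_{i\in\cJ}H_k(Y_i)\Big)^2\le\big(\|\theta_\cJ\|_k^2+k\rho_k\big)^k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hermite}, the mean is as stated and the second moment equals
\[
\sum_{j=0}^k\binom kj^2j!\sum_{i,l\in\cJ}(\theta_i\theta_l)^{k-j}\Sigma_{il}^j .
\]
By H\"older's inequality the inner sum is at most $\|\theta_\cJ\|_k^{2(k-j)}\rho_k^j$. It remains to use $\binom kjj!\le k^j$ and the binomial theorem.
\end{proof}

\subsection{Indistinguishable mixtures}

Both lower bounds follow from the next proposition. We call $\bar P$ an \emph{$\M$-mixture for $\theta$} if it is a mixture of laws $\Prob_{\Pi\theta,\Sigma}$ with $\Sigma\in\M$. Put
\[
v_k=\sqrt d\ \vee\ \Big(\frac{\sqrt{\rho_k}}{100\kappa}\Big)^k .
\]

\begin{proposition}\label{prop:main}
Let $\M$ satisfy Assumption~\ref{as:sym} and let $\delta>0$. Let $\theta$ and $\theta'$ each have at most $d/2$ non-zero components, and put $\Delta_k=\|\theta\|_k^k-\|\theta'\|_k^k$. Suppose that
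\begin{equation}\label{eq:cond}
\sum_{k\in\ev}\frac{|\Delta_k|}{\sqrt{k!}\,v_k}\le\delta^3,
\qquad
\frac1d\sum_{i=1}^d\big(\cosh(\vartheta_i^2)-1\big)\le\delta^2\quad\text{for }\vartheta\in\{\theta,\theta'\}.
\end{equation}
Then there are $\M$-mixtures $\bar P$ for $\theta$ and $\bar P'$ for $\theta'$ such that $V(\bar P,\bar P')\le28\delta$.
\end{proposition}

We need two lemmas. The first follows from the permanent bound of Han and Niles-Weed \cite[Section 1.2]{HNW}; a proof is included for completeness.

\begin{lemma}\label{lem:perm}
Let $p_1,\dots,p_d$ be probability densities with average $\bar p$, and let $\cI=d^{-1}\sum_i\int(p_i-\bar p)^2/\bar p$. Let $P$ be the law of a uniformly random permutation of independent variables with densities $p_1,\dots,p_d$. Then $V(P,\bar p^{\otimes d})\le\sqrt{2\cI}$.
\end{lemma}

\begin{proof}
We may assume $\cI\le1/2$. The matrix $G_{ij}=d^{-1}\int p_ip_j/\bar p$ is positive semidefinite and doubly stochastic, with trace $1+\cI$. Its eigenvalues are thus $\lambda_1=1$ and $\lambda_2,\dots,\lambda_d\ge0$, with $\sum_{j\ge2}\lambda_j=\cI$. Expanding the squared likelihood ratio gives $1+\chi^2(P,\bar p^{\otimes d})=d^d\operatorname{perm}(G)/d!$.

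Let $\xi$ be a circularly symmetric complex Gaussian vector with $\E\xi\xi^*=G$. By Wick's formula and the inequality between geometric and arithmetic means,
\[
\operatorname{perm}(G)=\E\prod_i|\xi_i|^2\le d^{-d}\,\E\|\xi\|_2^{2d}.
\]
The variable $\|\xi\|_2^2$ is distributed as $\sum_j\lambda_jE_j$, with independent standard exponential $E_j$. Therefore
\[
1+\chi^2(P,\bar p^{\otimes d})\le\sum_{m_1+\dots+m_d=d}\ \prod_j\lambda_j^{m_j}\le\prod_{j\ge2}\frac1{1-\lambda_j}\le\frac1{1-\cI}\le1+2\cI .
\]
The claim follows from $V\le\sqrt{\chi^2}$.
\end{proof}

\begin{lemma}\label{lem:nu}
For every $k\in\ev$ with $k\le\kappa$, there is a signed measure $\nu_k$ on $[0,1/k]$ such that $|\nu_k|([0,1/k])\le1$ and
\[
\int a^j\,\nu_k(da)=(e\kappa)^{-k}\,\one\{j=k\},\qquad j=0,2,\dots,\kappa .
\]
\end{lemma}

\begin{proof}
V.~A.~Markov's coefficient inequality \cite{Natanson} implies that, if a polynomial of degree at most $\kappa$ is bounded by 1 in modulus on $[-1,1]$, then its $k$-th coefficient is at most $\kappa^k/k!$ in modulus. So if an even polynomial of degree at most $\kappa$ is bounded by 1 on $[0,1/k]$, its $k$-th coefficient is at most $k^k\kappa^k/k!\le(e\kappa)^k$. On the space of such polynomials with the supremum norm, the $k$-th coefficient divided by $(e\kappa)^k$ is thus a functional of norm at most 1. The Hahn--Banach and Riesz theorems give $\nu_k$.
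\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The claim is trivial for $\delta>1/2$. After increasing $\delta$ by a factor of at most 2, it suffices to prove the bound $14\delta$ when $1/\delta\ge2$ is an integer. After permuting components, we may assume that $\theta$ and $\theta'$ vanish on $\cA=\{i\in[d]:i>d/2\}$.

\medskip\emph{Step 1. Construction of the noise.}
Let $\cK=\{k\in\ev:v_k>\sqrt d\}$. By \eqref{eq:basic}, every $k\in\cK$ is smaller than $\kappa$. If $\cK$ is non-empty, then $\rho_2^2>4d$ and so $d\ge5$. A uniformly random permutation then maps any two given indices into $\cA$ with probability at least $1/6$. By averaging and permutation invariance, for each $k\in\cK$ there is $\Sigma^{(k)}\in\M$ with
\begin{equation}\label{eq:choice}
\sum_{i,l\in\cA}\big(\Sigma^{(k)}_{il}\big)^k\ge\rho_k^k/8 .
\end{equation}
Put $N_k=18^k/\delta$ and $w_k=\delta^236^{-k}$, so that $\sum_{k\in\cK}N_kw_k\le\delta/3$. For $k\in\cK$ and $b\in[N_k]$, take independent
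\[
g^{k,b}\sim\cN(0,\Sigma^{(k)}),\qquad\omega_{k,b}\sim\mathrm{Uniform}[-1,1),
\]
and define the non-negative measures $\mu_{k,b}=w_k(|\nu_k|+\omega_{k,b}\nu_k)$. Their total mass is at most $\delta\le1/2$.

Given $\omega=(\omega_{k,b})$, label the indices $i\in\cA$ independently of each other and of $g=(g^{k,b})$. An index receives the label $(k,b,a)$ with probability $\mu_{k,b}(da)$, and it stays unlabelled with the remaining probability. Indices outside $\cA$ are unlabelled. With further independent standard normal variables $Z_i$, set
\[
\eps_i=\begin{cases}a\,g_i^{k,b}+\sqrt{1-a^2}\,Z_i,&\text{if $i$ has the label }(k,b,a),\\ Z_i,&\text{if $i$ is unlabelled.}\end{cases}
\]
Let $\Pi$ be an independent uniformly random signed permutation matrix. We define $\bar P$ and $\bar P'$ as the laws of $\Pi(\theta+\eps)$ and $\Pi(\theta'+\eps)$.

\medskip\emph{Step 2. These laws are $\M$-mixtures.}
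Given the labels, $\eps$ is centered Gaussian with a correlation matrix $\tilde\Sigma$. For $i\ne l$, we have $\tilde\Sigma_{il}=a_ia_l\Sigma^{(k)}_{il}$ if the labels of $i$ and $l$ are $(k,b,a_i)$ and $(k,b,a_l)$ with the same pair $(k,b)$, and $\tilde\Sigma_{il}=0$ otherwise.

For each $k\in\cK$, define a random diagonal sign matrix $D_k$ as follows. If $i$ has a label $(k,b,a_i)$, its entry is $\zeta_b\xi_i$, where the $\zeta_b$ are uniform signs and $\xi_i$ is a sign with mean $ka_i\in[0,1]$. The other entries are uniform signs. All these signs are independent. With the labels held fixed,
\[
\tilde\Sigma=\sum_{k\in\cK}k^{-2}\,\E\big[D_k\Sigma^{(k)}D_k\big]+\Big(1-\sum_{k\in\cK}k^{-2}\Big)I .
\]
Averaging any matrix of $\M$ over all sign changes shows that $I\in\M$. Since $\sum_{k\in\ev}k^{-2}<1$, Assumption~\ref{as:sym} gives $\tilde\Sigma\in\M$ and $\Pi\tilde\Sigma\Pi^\top\in\M$.

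\medskip\emph{Step 3. Reduction to i.i.d.\ observations.}
Now condition on $(g,\omega)$ instead of the labels. The variables $\theta_i+\eps_i$ are then independent. Let $p_i$ be the conditional density of $\theta_i+\eps_i$ multiplied by an independent uniform sign. The conditional law of $\Pi(\theta+\eps)$ is the permutation mixture of Lemma~\ref{lem:perm}. By \eqref{eq:mehler},
\[
\frac{p_i}{\varphi}=1+\sum_{j\in\ev}\frac{x_{ij}}{j!}H_j,\qquad
x_{ij}=\begin{cases}\theta_i^j,&i\notin\cA,\\[2pt] \sum_{k,b}H_j(g_i^{k,b})\int a^j\,\mu_{k,b}(da),&i\in\cA.\end{cases}
\]
Thus $\int(p_i-\varphi)^2/\varphi=\sum_{j\in\ev}x_{ij}^2/j!$. For $i\notin\cA$ this equals $\cosh(\theta_i^2)-1$. For $i\in\cA$, Minkowski's inequality and $a\le1/2$ give $\E x_{ij}^2\le j!\,\delta^24^{-j}$, so the sum has expectation at most $\delta^2$.

For $i\in\cA$ we have $p_i\ge\varphi/2$. Hence the average $\bar p=\bar p_{\theta,g,\omega}$ of the $p_i$ satisfies
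\begin{equation}\label{eq:floor}
\bar p_{\theta,g,\omega}\ge\varphi/4 .
\end{equation}
Since $\bar p$ minimizes $f\mapsto\sum_i\int(p_i-f)^2/\varphi$, we obtain
\[
\E\,\cI\le\frac4d\sum_i\E\int\frac{(p_i-\bar p)^2}{\varphi}\le\frac4d\sum_i\E\int\frac{(p_i-\varphi)^2}{\varphi}\le8\delta^2 .
\]
The same holds for $\theta'$. By Lemma~\ref{lem:perm} and convexity of $V$,
\begin{equation}\label{eq:iid}
V\big(\bar P,\ \E\,\bar p_{\theta,g,\omega}^{\otimes d}\big)\le4\delta,\qquad
V\big(\bar P',\ \E\,\bar p_{\theta',g,\omega}^{\otimes d}\big)\le4\delta .
\end{equation}
With the notation $U_j^{k,b}=\sum_{i\in\cA}H_j(g_i^{k,b})$, the average density is given by
\[
\frac{\bar p_{\theta,g,\omega}}{\varphi}=1+\frac1d\sum_{j\in\ev}\frac{m_j(\theta,\omega)}{j!}H_j,\qquad
m_j(\theta,\omega)=\|\theta\|_j^j+\sum_{k,b}w_kU_j^{k,b}\int a^j\,(|\nu_k|+\omega_{k,b}\nu_k)(da).
\]

\medskip\emph{Step 4. Absorbing the signal in a shift of $\omega$.}
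Call $b$ \emph{good for $k$} if $|U_k^{k,b}|\ge\sqrt{k!\rho_k^k}/6$. By \eqref{eq:hermite}, \eqref{eq:PZ} and \eqref{eq:choice}, this has probability at least $9^{-k}/2$. Let $\mathcal G$ be the event that every $k\in\cK$ has a good index. Then
\[
\Prob(\mathcal G^c)\le\sum_{k\in\ev}\exp(-N_k9^{-k}/2)=\sum_{k\in\ev}\exp(-2^{k-1}/\delta)\le\delta .
\]
On $\mathcal G$, let $b_k$ be the first good index for $k$, and define the array $z=(z_{k,b})$ by
\[
z_{k,b_k}=\frac{(e\kappa)^k\Delta_k}{w_kU_k^{k,b_k}},\qquad z_{k,b}=0\quad\text{for }b\ne b_k .
\]
Outside $\mathcal G$, put $z=0$. Since $36e<100$, condition \eqref{eq:cond} yields
\[
\sum_{k,b}|z_{k,b}|\le\frac6{\delta^2}\sum_{k\in\cK}\frac{(36e\kappa)^k|\Delta_k|}{\sqrt{k!\rho_k^k}}\le\frac6{\delta^2}\sum_{k\in\cK}\frac{|\Delta_k|}{\sqrt{k!}\,v_k}\le6\delta .
\]
Let $\omega'$ be $\omega+z$, reduced modulo 2 to $[-1,1)$ in each coordinate. The array $z$ depends only on $g$, so $(g,\omega')$ has the same law as $(g,\omega)$. The event $\mathcal E=\mathcal G\cap\{\omega'=\omega+z\}$ has probability at least $1-\delta-3\delta$.

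On $\mathcal E$ we have $|z_{k,b}|\le2$ and
\[
m_j(\theta,\omega)-m_j(\theta',\omega')=\Delta_j-\sum_{k,b}w_kz_{k,b}U_j^{k,b}\int a^j\,\nu_k(da).
\]
By Lemma~\ref{lem:nu}, this difference is zero for $j\in\cK$, and it equals $\Delta_j$ for the other even $j\le\kappa$. Recall also that $v_j=\sqrt d$ for $j\notin\cK$. For densities $p,p'\ge\varphi/4$, the Hellinger bound for products gives
\[
V(p^{\otimes d},p'^{\otimes d})^2\le d\int(\sqrt p-\sqrt{p'})^2\le d\int\frac{(p-p')^2}{\varphi}.
\]
By \eqref{eq:floor} and the triangle inequality in $\ell_2$, we conclude that on $\mathcal E$
\begin{align*}
V\big(\bar p_{\theta,g,\omega}^{\otimes d},\ \bar p_{\theta',g,\omega'}^{\otimes d}\big)
&\le\Big(\sum_{j\in\ev}\frac{(m_j(\theta,\omega)-m_j(\theta',\omega'))^2}{d\,j!}\Big)^{1/2}\\
&\le\delta^3+2\sum_{k,b}w_k\Big(\sum_{j\in\ev,\,j>\kappa}\frac{4^{-j}(U_j^{k,b})^2}{d\,j!}\Big)^{1/2}.
\end{align*}
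For $j>\kappa$ we have $\E(U_j^{k,b})^2\le j!\,2^jd$ by \eqref{eq:basic}. The last line therefore has expectation at most $\delta^3+2\delta/3\le2\delta$. Adding $\Prob(\mathcal E^c)$ and using convexity of $V$, we get
\[
V\big(\E\,\bar p_{\theta,g,\omega}^{\otimes d},\ \E\,\bar p_{\theta',g,\omega}^{\otimes d}\big)\le6\delta .
\]
Together with \eqref{eq:iid}, this gives $V(\bar P,\bar P')\le14\delta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:signal} (a given signal)}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Under $\theta=0$, Lemma~\ref{lem:moments} gives $\E T_k^2\le(k\rho_k)^k$. The type I error is thus at most $\sum_{k\in\ev}\gamma^{-k}\le\eta/2$. For the type II error we use the following lemma, in which $\cJ_k=\{i:|\theta_i|\le4\gamma\sqrt k\}$.

\begin{lemma}\label{lem:power}
There is $K\ge1$, depending only on $\eta$, such that $\Prob_{\theta,\Sigma}\big(T_k\le(\gamma k\rho_k)^{k/2}\big)\le\eta/2$ for all $\Sigma\in\M$ and $k\in\ev$, provided that one of the following conditions holds:
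\[
\text{\rm(a)}\ \ \|\theta\|_k^2\ge Kk^2\rho_k;\qquad\qquad
\text{\rm(b)}\ \ \|\theta\|_k^2\ge K\big(k\rho_k+\|\theta_{\cJ_k}\|_k^2\big).
\]
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:moments}, $\operatorname{Var}(T_k)/(\E T_k)^2\le(1+1/(Kk))^k-1\le2/K$. With probability at least $1-8/K$, we therefore have $T_k\ge\|\theta\|_k^k/2\ge(Kk\rho_k)^{k/2}$. It suffices to take $K\ge16/\eta$.

(b) Write $\cJ=\cJ_k$ and $u^2=k\rho_k+\|\theta_\cJ\|_k^2$. By Lemma~\ref{lem:moments}, $\sum_{i\in\cJ}H_k(Y_i)\ge-\gamma u^k$ with probability at least $1-\eta/4$. For $i\notin\cJ$ we have $|\theta_i|\ge8\sqrt k$, and \eqref{eq:zeros} gives
\[
H_k(Y_i)\ge(\theta_i/4)^k\big(1-2\cdot\one\{|\eps_i|>|\theta_i|/2\}\big).
\]
Each indicator has expectation at most $4/\theta_i^2\le\eta/32$. By Markov's inequality, with probability at least $1-\eta/8$,
\[
\sum_{i\notin\cJ}H_k(Y_i)\ge\tfrac12\big(\|\theta_{\cJ^c}\|_k/4\big)^k\ge\big(\|\theta_{\cJ^c}\|_k/6\big)^k .
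\]
Condition (b) implies $\|\theta_{\cJ^c}\|_k\ge(\sqrt K-1)u$. Choose $K$ with $\sqrt K-1\ge12\gamma$. On the intersection of the two events, $T_k\ge((2\gamma)^k-\gamma)u^k>(\gamma k\rho_k)^{k/2}$.
\end{proof}

Put $A=16\gamma^2\vee2K$ and $C_\eta^2=2KA$. By assumption, some $k\in\ev$ satisfies $\|\theta\|_k^2\ge2KA\kappa k\rho_k$. If $k\le\kappa$, then (a) holds at order $k$. Suppose that $k>\kappa$ and that (b) fails at order $k$. Then
\[
\|\theta_{\cJ_k}\|_k^2\ge(2A\kappa-1)k\rho_k\ge A\kappa k\,d^{1/k}.
\]
Since $\theta_i^2\le16\gamma^2k\le A\kappa k$ for $i\in\cJ_k$, we get
\[
\|\theta\|_\kappa^\kappa\ge(A\kappa k)^{(\kappa-k)/2}\|\theta_{\cJ_k}\|_k^k\ge(A\kappa k)^{\kappa/2}\sqrt d .
\]
Hence $\|\theta\|_\kappa^2\ge2K\kappa^2d^{1/\kappa}\ge K\kappa^2\rho_\kappa$, and (a) holds at order $\kappa$. In all cases Lemma~\ref{lem:power} bounds the type II error by $\eta/2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

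Suppose that $\Lambda(\theta)\le t/\kappa$, and take $\theta'=0$ in Proposition~\ref{prop:main}. Using $k^k\le e^kk!$, we have
\[
\frac{|\Delta_k|}{\sqrt{k!}\,v_k}\le\frac{(100t)^kk^{k/2}}{\sqrt{k!}}\le(100\sqrt e\,t)^k .
\]
By \eqref{eq:basic}, $\|\theta\|_{2j}^{2j}\le(2jt^2)^j\rho_{2j}^j\le(2jt^2)^jd$. Therefore
\[
\frac1d\sum_i\big(\cosh(\theta_i^2)-1\big)=\sum_{j\in\ev}\frac{\|\theta\|_{2j}^{2j}}{d\,j!}\le\sum_{j\in\ev}(2et^2)^j .
\]
If $t=c_\eta$ is small enough, \eqref{eq:cond} holds with $\delta=(1-\eta)/56$. The sum of the two maximal error probabilities of any test is then at least $1-V(\bar P,\bar P')\ge(1+\eta)/2>\eta$. \qed

\subsection{Proofs for Section~\ref{sec:tests} (sparse alternatives)}\label{sec:proof-tests}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
For $\theta\in B_0(s,d)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\theta\|_2^2\le s^{1-2/k}\|\theta\|_k^2 .
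\end{equation}
Thus $\Lambda(\theta)^2\ge\|\theta\|_2^2/\psi(s,\M)$, and Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $\theta$ have $s'=s\wedge\lfloor d/2\rfloor\ge s/3$ non-zero components, all equal. Then
\[
\Lambda(\theta)^2=\frac{\|\theta\|_2^2}{\psi(s',\M)}\le\frac{3\|\theta\|_2^2}{\psi(s,\M)} .
\]
All vectors $\Pi\theta$ lie in $B_0(s,d)$ and have the same norm, so Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lrd}]
In this proof, constants may depend on $\alpha$. The class $\mathcal C_\alpha$ satisfies Assumption~\ref{as:sym} and contains the matrix with all correlations equal to $d^{-\alpha}$. For both classes,
\[
d+d(d-1)d^{-\alpha k}\le\rho_k^k\le d+2d\sum_{m=1}^{d-1}m^{-\alpha k}.
\]
It follows that $\rho_k\asymp d^{2/k-\alpha}$ for even $k\le q$, that $\rho_k\asymp d^{1/k}$ for even $k\ge q+2$, and that $\kappa\lesssim1$. Apply the lower bound of Corollary~\ref{cor:sparse} to $\mathcal C_\alpha$ and the upper bound to $\mathcal L_\alpha$. The squared rate is then of order
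\[
s\,\min\Big\{\min_{k\le q}k\,(d/s)^{2/k}d^{-\alpha},\ \min_{k\ge q+2}k\,(d/s^2)^{1/k}\Big\},
\]
with $k$ even. If $s>\sqrt d$, the inner minima are attained, up to constants, at $k=q$ and $k=q+2$. If $s\le\sqrt d$, every term is at least $k(d/s^2)^{1/k}\gtrsim\log(1+d/s^2)$. This order is attained at the least even $k\ge(q+2)\vee\log(d/s^2)$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:frob}]
On the Frobenius ball, $\rho_k\le\rho^{2/k}$. If $s>\rho$, apply Lemma~\ref{lem:power}(a) with $k=2$. If $s\le\rho$, then $\|\theta_{\cJ_k}\|_k^2\le16\gamma^2k\rho^{2/k}$ for $\theta\in B_0(s,d)$. By \eqref{eq:holder}, condition (b) holds once $\|\theta\|_2^2\ge17K\gamma^2ks(\rho/s)^{2/k}$. Take the least $k\in\ev$ with $k\ge\log(1+\rho^2/s^2)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:estimation} (estimation)}

\subsubsection{Proof of the upper bound in Theorem~\ref{thm:est}}

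Write $Q=\|\theta\|_2^2$. We have $(\hat N-\|\theta\|_2)^2\le|\hat Q-Q|\wedge\big((\hat Q-Q)^2/Q\big)$. Considering the cases $Q\le\tau$ and $Q>\tau$, we see that for any $\tau>0$
\begin{equation}\label{eq:QtoN}
\E(\hat Q-Q)^2\lesssim\tau^2+\tau Q\quad\Longrightarrow\quad\E(\hat N-\|\theta\|_2)^2\lesssim\tau .
\end{equation}
If $\rho_2\le\phi^*(s,d)$, then $\E(\hat Q-Q)^2=2\|\Sigma\|_F^2+4\theta^\top\Sigma\theta$, and we take $\tau=\rho_2$. In the remaining case we take $\tau=sh^2$, which is at most $C\kappa^3\phi^*(s,d)$.

The identities $\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}j^m=0$, $0\le m<2n$, show that $\sum_jc_jj^2=2$ and that $\sum_jc_jj^k=0$ for $k=4,6,\dots,2n$. Moreover,
\begin{equation}\label{eq:cj}
|c_j|=\frac4{j^2}\prod_{r=1}^j\Big(1-\frac{2r-1}{n+r}\Big)\le\frac4{j^2}e^{-j^2/(2n)} .
\end{equation}
The function $f(x)=h^2\sum_jc_j(1-\cos(jx/h))$ thus satisfies $f(x)=x^2+O(x^{2n+2})$ as $x\to0$. The generating function of the Hermite polynomials gives
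\begin{equation}\label{eq:Fexp}
F(x+z)=\sum_{k\ge0}\frac{f^{(k)}(x)}{k!}H_k(z),\qquad z^2-1-F(z)=-\sum_{k>2n}\frac{f^{(k)}(0)}{k!}H_k(z).
\end{equation}
Let $\cS$ be the support of $\theta$. Then
\[
\hat Q-Q=2\theta^\top\eps+\sum_{i\in\cS}(\eps_i^2-1)+W_0-W_1,\qquad
W_0=\sum_{i\notin\cS}\big(\eps_i^2-1-F(\eps_i)\big),\quad W_1=\sum_{i\in\cS}F(Y_i).
\]
The first two terms have second moments at most $4Q\|\Sigma_{\cS,\cS}\|_F$ and $2\|\Sigma_{\cS,\cS}\|_F^2$. By \eqref{eq:QtoN}, it suffices to prove
\begin{equation}\label{eq:three}
\|\Sigma_{\cS,\cS}\|_F\le sh^2,\qquad\E W_0^2\lesssim s^2h^4,\qquad\E W_1^2\lesssim s^2h^4 .
\end{equation}
Since $2n\ge\kappa$, relations \eqref{eq:basic}, \eqref{eq:hermite} and \eqref{eq:Fexp} imply
\begin{equation}\label{eq:W0}
\E W_0^2\le d\sum_{k>2n}\frac{2^kf^{(k)}(0)^2}{k!}.
\end{equation}

\paragraph{Case I: $s\le\sqrt d$.}
Here $h^2=4n$, so $\|\Sigma_{\cS,\cS}\|_F\le s\le sh^2$. By \eqref{eq:cj}, $|F|\lesssim h^2$, and hence $|W_1|\lesssim sh^2$. Next, $j^ke^{-j^2/(2n)}\le(nk/e)^{k/2}\le n^{k/2}\sqrt{k!}$, which gives $|f^{(k)}(0)|\lesssim h^22^{-k}\sqrt{k!}$. By \eqref{eq:W0} and $n\ge\log(d/s^2)$, we get $\E W_0^2\lesssim h^4d\,4^{-n}\le h^4s^2$.

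\paragraph{Case II: $s>\sqrt d$.}
Put $\lambda=n/h$, so that $2\lambda^2=\kappa^{-1}\log(es^2/d)$. By \eqref{eq:cj}, $\sup_x|f^{(k)}(x)|\lesssim h^2\lambda^k$ for all $k\ge0$. Hence \eqref{eq:W0} gives $\E W_0^2\lesssim h^4de^{2\lambda^2}\le eh^4s^2$. Note that
\[
\rho_\kappa s^{-2/\kappa}\le2(d/s^2)^{1/\kappa}\le2\sqrt e\,e^{-2\lambda^2}\le\lambda^{-2}.
\]
For $0\le k\le\kappa$, H\"older's inequality therefore yields
\[
\sum_{i,l\in\cS}|\Sigma_{il}|^k\le s^2\big(\rho_\kappa s^{-2/\kappa}\big)^k\le s^2\lambda^{-2k}.
\]
The case $k=2$ gives $\|\Sigma_{\cS,\cS}\|_F\le s\lambda^{-2}\le sh^2$. For $k>\kappa$ the same sum is at most $2^kd$. By \eqref{eq:hermite} and \eqref{eq:Fexp},
\[
\E W_1^2\lesssim h^4\sum_{k\ge0}\frac{\lambda^{2k}}{k!}\sum_{i,l\in\cS}|\Sigma_{il}|^k\le h^4\big(es^2+de^{2\lambda^2}\big)\lesssim h^4s^2 .
\]
This proves \eqref{eq:three} in both cases, and \eqref{eq:est-up} follows. \qed

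\subsubsection{Proof of the lower bound in Theorem~\ref{thm:est}}

Let $C_0$ be a large absolute constant. If $s^2\le C_0d$, then $\phi^*(s,d)\lesssim\phi(s,d)$. Since $I\in\M$, the bound follows from the result of \cite{CCT} that the minimax risk for $\Sigma=I$ is at least $c\phi(s,d)$.

Assume now that $s^2>C_0d$. With a small absolute constant $t>0$ to be chosen, put
\[
n=\lceil\log(s^2/d)\rceil,\qquad\tau=\frac t{\kappa^2}\Big(\rho_2\wedge\frac sn\Big),\qquad R^2=\frac{18n^2\tau}s .
\]
Then $R^2\le18tn/\kappa^2\le5tn$ and $d\ge s\ge s^2/d\ge e^{n-1}$. If $C_0$ is large enough, we also have $2\le n\le2\log d$ and $(n+1)R^2\le\tau/2$. Since $s/n\asymp\phi^*(s,d)$, it suffices to show that the minimax risk is at least $c\tau$. We use moment matching, in the spirit of \cite{LNS,CL}, to build two signals for Proposition~\ref{prop:main}.

Let $y_0,\dots,y_n$ be the extremal points of the Chebyshev polynomial of degree $n$ for the interval $[n^{-2},1]$. Let $u_j$ be the value at 0 of the $j$-th Lagrange basis polynomial for these nodes. The $u_j$ alternate in sign, so $\sum_j|u_j|$ is the modulus of that Chebyshev polynomial at 0. Therefore
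\[
\sum_ju_jy_j^m=\one\{m=0\}\quad(0\le m\le n),\qquad\sum_j|u_j|\le\Big(\frac{n+1}{n-1}\Big)^n\le9 .
\]
Put $M_j=\lfloor\tau|u_j|/(R^2y_j)\rfloor$. For each $j$ with $u_j>0$, give $\theta$ exactly $M_j$ components equal to $R\sqrt{y_j}$, and set its other components to zero. Define $\theta'$ in the same way from the indices with $u_j<0$. Then $\sum_jM_j\le9\tau n^2/R^2=s/2$, so both vectors have at most $s/2\le d/2$ non-zero components. Also $\|\theta\|_2^2+\|\theta'\|_2^2\le9\tau$, and
\[
\Big|\Delta_k-\tau R^{k-2}\sum_ju_jy_j^{k/2-1}\Big|\le(n+1)R^k,\qquad k\in\ev .
\]
In particular, $\tau/2\le\Delta_2\le3\tau/2$, which implies
\begin{equation}\label{eq:sep}
\|\theta\|_2-\|\theta'\|_2\ge\sqrt\tau/12 .
\end{equation}
Furthermore, $|\Delta_k|\le(n+1)R^k$ for $4\le k\le2n$, and $|\Delta_k|\le sR^k$ for all $k$.

We check the first condition in \eqref{eq:cond}. Use $v_2\ge\rho_2/(100\kappa)^2$, $v_k\ge\sqrt d$ and $s/\sqrt d\le e^{n/2}$. This gives
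\[
\sum_{k\in\ev}\frac{|\Delta_k|}{\sqrt{k!}\,v_k}\le Ct+\frac{n+1}{\sqrt d}\sum_{k\ge4}\frac{R^k}{\sqrt{k!}}+e^{n/2}\sum_{k>2n}\frac{R^k}{\sqrt{k!}} .
\]
If $t\le1/20$, then $R^k\le20t\,(n/4)^{k/2}$ for $k\ge2$. By the Cauchy--Schwarz inequality, $\sum_{k\ge0}(n/4)^{k/2}/\sqrt{k!}\le\sqrt2\,e^{n/4}$. Since $d\ge e^{n-1}$, the second term is at most $Ct$. For $k>2n$ we have $R^k/\sqrt{k!}\le(eR^2/k)^{k/2}\le(7t)^{k/2}$ and $e^{n/2}\le e^{k/4}$. The third term is thus also at most $Ct$ when $t$ is small.

For the second condition in \eqref{eq:cond}, we show that
\begin{equation}\label{eq:R}
R^2\le Ct\log(ed/s).
\end{equation}
If $s\le d^{1-1/(2\kappa)}$, then $n\le2\log d\le4\kappa\log(d/s)$, and \eqref{eq:R} follows from $R^2\le18tn/\kappa^2$. Otherwise we use H\"older's inequality in the form $\rho_2\le d^{1-2/\kappa}\rho_\kappa\le2d^{1-1/\kappa}$, and obtain
\[
R^2\le\frac{18tn^2\rho_2}{\kappa^2s}\le36t\Big(\frac{2\log d}\kappa\Big)^2\exp\Big(-\frac{\log d}{2\kappa}\Big)\le Ct .
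\]
This proves \eqref{eq:R}. We have $x^a-1\le ax$ for $x\ge1$ and $0\le a\le1$. Hence, for small $t$ and $\vartheta\in\{\theta,\theta'\}$,
\[
\frac1d\sum_i\big(\cosh(\vartheta_i^2)-1\big)\le\frac sd\big(e^{R^2}-1\big)\le\frac sd\Big(\Big(\frac{ed}s\Big)^{Ct}-1\Big)\le eCt .
\]

Choose $t$ so small that \eqref{eq:cond} holds with $\delta=1/56$. Proposition~\ref{prop:main} gives $\M$-mixtures for $\theta$ and $\theta'$ at total variation distance at most $1/2$. The norm of the signal is constant within each mixture. By \eqref{eq:sep}, any estimator has error at least $\sqrt\tau/24$ with probability at least $1/4$ under one of the two mixtures. The minimax risk is therefore at least $c\tau$, which proves \eqref{eq:est-low}. \qed

\end{document}
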